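# How Far Is an Elliptic Copula from a Gaussian Scale Mixture?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric estimation of an elliptic copula is much simpler if the copula is that of a Gaussian vector with a random scale. Not every elliptic copula is of this form, and we determine the size of the resulting error. In dimension $K$, the largest uniform distance between an elliptic copula with full rank scaling matrix and the class of Gaussian scale mixture copulae is of exact order $(\ln K)^2/K$. No regularity of the generator and no lower bound on the eigenvalues is needed. For the copulae of $K$ linear forms in an $n$ dimensional spherical vector with no atom at the origin, the largest distance over rectangles is of exact order $\min\{1,(\ln K)^2/n\}$. The upper bounds are achieved by an explicit mixture and rest on a sharp comparison of the spherical and Gaussian measures of polyhedra. The lower bounds apply to Bayesian estimators whose prior is carried by these mixtures.

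**Key Words:** Copula, elliptic distribution, Gaussian correlation inequality, Gaussian scale mixture, Nazarov's inequality, Schoenberg's theorem.

## 1 Introduction

The copula of a random vector with continuous marginals is the law of the vector after each coordinate has been made uniform. When the dimension $K$ is large, the copula is often taken to be elliptic, so that it is described by a correlation matrix and by one function of a real variable, the generator. The generator is hard to estimate because it enters both the joint law and the transformation of the marginals (e.g. Derumigny and Fermanian, 2022).

Sancetta (2008) proposes to replace the generator by the mixing law of a Gaussian scale mixture, and to put a prior on that law. The proposal is based on his Theorem 1, which states that every elliptic copula with full rank scaling matrix has such a representation. As we recall in Section 1.2, this statement fails in every dimension. The model, however, is meant for high dimensional data, and this suggests a question: *how much is lost by acting as if the statement were true?* We show that the worst case loss is of exact order $(\ln K)^2/K$.

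By a theorem of Schoenberg (1938), the spherical laws that extend to all dimensions are the Gaussian scale mixtures. Estimators based on such mixtures usually assume this extension property (e.g. Battey and Linton, 2014). Diaconis and Freedman (1987) show that $K$ coordinates of an $n$ dimensional spherical vector are within $O(K/n)$ of a mixture in total variation. This gives nothing when all coordinates are observed, which is our main case.

For polyhedra with $m$ facets, the argument of Nazarov (2003) bounds the derivative of the Gaussian measure under dilation by $O(\ln m)$ (De et al., 2023). The closest earlier result is Theorem 1.2 of Fang et al. (2023), a Stein kernel bound over polyhedra, obtained by extending Nazarov's argument to faces of higher codimension. The uniform law on the sphere of radius $\sqrt n$ has Stein kernel $(nI-xx^\top)/(n-1)$. For $m=n$, their theorem therefore puts this law within $O((\ln n)^3/n)$ of the Gaussian law. Rates near $n^{-1/2}$ in the high dimensional central limit theorem with general covariance are now also available (e.g. Chernozhukov et al., 2026, Lopes and Masini, 2026).

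We find the exact order of the distance between the spherical and Gaussian laws for all $n$ and $m$. This removes a logarithm from the bound just mentioned, and we also control the relative error. Two further steps are needed for copulae. The approximation must survive the transformation of the marginals, whatever the generator. The lower bound must hold against every mixing law and every correlation matrix.

The rest of this section gives the definitions and an example. Section 2 states the results and Section 3 contains the proofs.

### 1.1 Background on Elliptic Copulae

Let $n,K\ge2$. Let $S$ be uniform on the unit sphere of $\mathbb R^n$, let $R>0$ be a random variable independent of $S$, and let $A$ be a $K\times n$ matrix whose rows are unit vectors. The vector

$$X=RAS \tag{1}$$

is elliptic with scaling matrix $\Sigma=AA^\top$. Its coordinates have a common continuous symmetric law.

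Write $\mathcal E_{n,K}$ for the set of copulae of the vectors (1). The elliptic copulae with full rank scaling matrix form the subset $\mathcal E_K\subset\mathcal E_{K,K}$ in which $A$ is nonsingular. The case $n<K$ covers singular scaling matrices, and $n>K$ covers subvectors of a larger elliptic vector.

Write $\mathcal G_K$ for the set of copulae of the vectors $Z/\sqrt V$, where $Z\sim N(0,\Gamma)$, $\Gamma$ is any $K\times K$ correlation matrix, and $V>0$ is independent of $Z$. A Gaussian copula does not depend on the scale, so we read Theorem 1 of Sancetta (2008), in line with its proof, as the inclusion $\mathcal E_K\subseteq\mathcal G_K$.

That proof writes $X=AN/\sqrt V$, where $N=\chi S$ is standard Gaussian, $\chi=|N|$ and $V=\chi^2/R^2$. The difficulty is that this $V$ is not independent of $N$. Independence is restored if $\chi^2$ is replaced by its mean. With $N$ independent of $R$, set

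$$X^*=RAN/\sqrt n. \tag{2}$$

If $C$ is the copula of (1), we denote the copula of (2) by $C^*$. It belongs to $\mathcal G_K$.

We identify copulae with probability measures and use the distances

$$d_\infty(C,C')=\sup_{u\in[0,1]^K}|C(u)-C'(u)|,\qquad d_{\Box}(C,C')=\sup_B|C(B)-C'(B)|,$$

where $B$ runs over rectangles, i.e. products of subintervals of $[0,1]$. Note that $d_\infty\le d_\Box\le2^Kd_\infty$.

### 1.2 Example of an Elliptic Copula that Is Not a Mixture

Call a rectangle *centred* if all its sides are symmetric about $1/2$. By the Gaussian correlation inequality (Royen, 2014), any two closed convex sets that are symmetric about the origin are nonnegatively correlated under a centred Gaussian law. Apply this conditionally on $V$. The conditional probabilities of centred rectangles are nondecreasing in $V$, so they are nonnegatively correlated as well. Hence, for $C'\in\mathcal G_K$ and centred $B_1,B_2,B$,

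$$C'(B_1\cap B_2)\ge C'(B_1)C'(B_2),\qquad C'(B)\ge \operatorname{vol}(B). \tag{3}$$

The second inequality follows by iterating the first, and goes back to Šidák (1967). For any copula $C$, it follows that

$$3\,d_\Box(C,C')\ge C(B_1)C(B_2)-C(B_1\cap B_2). \tag{4}$$

Now take $R=1$, $X_1=S_1$ and $X_2=S_2$, and let $B_j$ correspond to the event $|S_j|\le2^{-1/2}$. The complements of the two events are disjoint, so the right hand side of (4) equals $\Pr(|S_1|>2^{-1/2})^2>0$. In particular $\mathcal E_K\not\subseteq\mathcal G_K$ for every $K$. This gap is exponentially small in the dimension. The true gap is much larger.

## 2 Approximation Problem

Throughout, $\lesssim$ and $\gtrsim$ denote inequality up to a positive absolute constant, and $\asymp$ means that both hold.

### 2.1 Distance from the Gaussian Mixtures

**Theorem 1** *For $K\ge2$, and for both $d=d_\infty$ and $d=d_\Box$,*

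$$\sup_{C\in\mathcal E_K}\ \inf_{C'\in\mathcal G_K}d(C,C')\asymp\frac{(\ln K)^2}{K}.$$

*This remains true if the supremum is restricted to copulae that have a density.*

The next result separates the two roles played by the dimension.

**Theorem 2** *For $n,K\ge2$,*

$$\sup_{C\in\mathcal E_{n,K}}\ \inf_{C'\in\mathcal G_K}d_\Box(C,C')\asymp\min\Big\{1,\frac{(\ln K)^2}{n}\Big\}.$$

Hence, the worst case error over rectangles tends to zero if and only if $\ln K=o(\sqrt n)$. Both upper bounds are achieved by the explicit mixture (2).

**Theorem 3** *For every $C\in\mathcal E_{n,K}$, $d_\Box(C,C^*)\lesssim(\ln K)^2/n$. Moreover, there is an absolute constant $c_0>0$ such that, for every rectangle $B$ and every $\lambda$ with $\ln(2K)\le\lambda\le c_0\sqrt n$,*

$$|C(B)-C^*(B)|\lesssim\frac{\lambda^2}{n}\big(1-C^*(B)+e^{-\lambda}\big).$$

#### 2.1.1 Remarks on Theorem 3

Let $p=1-C^*(B)>0$ be the probability, under the mixture, that at least one coordinate leaves its prescribed range. If $\ln(2K/p)\le c_0\sqrt n$, the choice $\lambda=\ln(2K/p)$ gives

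$$\frac{1-C(B)}{1-C^*(B)}=1+O\Big(\frac{\ln^2(2K/p)}{n}\Big).$$

The mixture therefore reproduces small exceedance probabilities with small relative error. The constants do not depend on $R$ or $\Sigma$.

### 2.2 Spherical and Gaussian Measure of Polyhedra

Let $\mathcal P_{n,m}$ be the class of intersections of at most $m$ closed half-spaces of $\mathbb R^n$. The main step towards Theorem 3 is the following.

**Theorem 4** *For $n\ge2$ and $m\ge4$,*

$$\sup_{P\in\mathcal P_{n,m}}\big|\Pr(\sqrt nS\in P)-\Pr(N\in P)\big|\asymp\min\Big\{1,\frac{(\ln m)^2}{n}\Big\}.$$

*Moreover, if $P\in\mathcal P_{n,m}$ and $\ln m\le\lambda\le c_0\sqrt n$, then*

$$\big|\Pr(\sqrt nS\in P)-\Pr(N\in P)\big|\lesssim\frac{\lambda^2}{n}\big(\Pr(N\notin P)+e^{-\lambda}\big).$$

### 2.3 Consequence for Bayesian Estimation

**Corollary 5** *There is an absolute constant $c>0$ with the following property. For every $K\ge2$ there is a $C_0\in\mathcal E_K$, having a density, such that every probability measure $\Pi$ on $\mathcal G_K$ satisfies*

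$$\Pi\Big(C':d_\infty(C_0,C')<c\frac{(\ln K)^2}{K}\Big)=0,\qquad d_\Box\Big(C_0,\int C'\,\Pi(dC')\Big)\ge c\frac{(\ln K)^2}{K}.$$

Taking $\Pi$ to be a posterior, this bounds the error of the posterior draws and of the posterior mean from below, for every prior on $\mathcal G_K$ and every sample size.

### 2.4 Further Remarks

Theorem 3 has no analogue in total variation. For $R=1$ and $A=I$, the copula $C$ is singular while $C^*$ is the independence copula.

We do not claim that a misspecified posterior attains the upper bound in Theorem 1. We also do not determine the best constants, nor whether the lower bound in Theorem 2 holds for $d_\infty$ when $n\ne K$.

## 3 Proofs

Each main proof is given first and is followed by the lemmata that it uses.

**Notation 6** *$\Phi$ and $\phi$ are the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. We use Mills' ratio in the form $\bar\Phi(x)\asymp\phi(x)/x$ for $x\ge1/2$. The distribution function and density of $S_1$ are $F_n$ and $f_n$. Put*

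$$c_{n,k}=\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)}.$$

*Then $f_n(t)=c_{n,1}(1-t^2)^{(n-3)/2}$ for $|t|<1$. For $n\ge3$, $c_{n,1}\asymp\sqrt n$ and $c_{n,2}=c_{n,1}c_{n-1,1}\asymp n$.*

*Given unit vectors $a_1,\dots,a_m\in\mathbb R^n$, $h\in\mathbb R^m$ and $\lambda>0$, define*

$$G(h)=\Pr(a_i\cdot S\le h_i\text{ for all }i),\qquad H(h)=1-G(h)+e^{-\lambda}.$$

*Define $G^*$ and $H^*$ in the same way, with $N/\sqrt n$ in place of $S$. The $a_i$ are in general position if any three of them are linearly independent.*

*In general position, let $I\subset\{1,\dots,m\}$ have one or two elements. Let $E_I$ be the span of $(a_i)_{i\in I}$, and let $p_I\in E_I$ solve $a_i\cdot p_I=h_i$ for $i\in I$. Put $x_I=n|p_I|^2$. Set $\alpha_I=1$ if $|I|=1$, and let $\alpha_I\in(0,\pi)$ be the angle between $a_i$ and $a_j$ if $I=\{i,j\}$.*

*If $|p_I|<1$, let $\Omega_I$ be the set of unit vectors $\omega\in E_I^\perp$ such that*

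$$a_l\cdot\Big(p_I+\sqrt{1-|p_I|^2}\,\omega\Big)<h_l\quad\text{for all }l\notin I,$$

*and let $q_I$ be its uniform probability. Sums over $I$ are restricted to $|p_I|<1$.*

Thus $q_I$ is the probability that the other constraints hold, given that those in $I$ hold with equality.

Hyperplanes are null sets for $S$ and $N$, so $G$ and $G^*$ are continuous in $(a_1,\dots,a_m)$. For $n\ge3$, inequalities between their values therefore need only be proved in general position.

### 3.1 Proof of the Upper Bounds in Theorem 4

**Proof.** Write $P=\{z:a_i\cdot z\le\sqrt n\,h_i,\ i\le m\}$, repeating constraints if necessary. By the preceding remark we may assume general position. Suppose that $\ln m\le\lambda\le c_0\sqrt n$ with $c_0^2\le1/48$. Since $\lambda>1$, we have $\lambda\le\lambda^2\le n/48$, so Lemma 7 applies.

Put $g(s)=G(e^sh)$ and $\xi=\ln(\sqrt n/\chi)$. Since $\chi$ and $S$ are independent, $G^*(h)=\mathbb Eg(\xi)$. Taylor's formula and both parts of Lemma 7 give

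$$|G^*(h)-G(h)|\le c_1H(h)\Big(\lambda|\mathbb E\xi|+\lambda^2\,\mathbb E\big[\xi^2e^{c_1\lambda|\xi|}\big]\Big).$$

The cumulant generating function of $-2\xi$ is

$$\ln\Gamma(n/2+t)-\ln\Gamma(n/2)-t\ln(n/2).$$

Its first derivative at $0$ is $O(1/n)$, and its second derivative is $O(1/n)$ for $|t|\le n/4$. Hence $|\mathbb E\xi|\lesssim1/n$ and $\mathbb Ee^{\sqrt n|\xi|}\lesssim1$. If $c_0c_1\le1/2$, it follows that $\mathbb E[\xi^2e^{c_1\lambda|\xi|}]\lesssim1/n$. We obtain

$$|G^*(h)-G(h)|\lesssim\frac{\lambda^2}{n}H(h),\qquad H(h)\le2H^*(h), \tag{5}$$

where the second inequality follows from the first once $c_0$ is small enough. This proves the last assertion of the theorem.

For the uniform bound take $\lambda=\ln m$. If $\ln m>c_0\sqrt n$, that bound is trivial. ■

#### 3.1.1 Statement and Proof of Lemma 7

**Lemma 7** *Let $m\ge4$ and $\ln m\le\lambda\le n/48$. There is an absolute constant $c_1$ such that the following hold.*

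*(i.) If $\tilde h_i=e^{s_i}h_i$ with $|s_i|\le\epsilon$ for all $i$, then $|\ln H(\tilde h)-\ln H(h)|\le c_1\lambda\epsilon$.*

*(ii.) In general position, $g(s)=G(e^sh)$ is $C^1$ on $\mathbb R$ and $C^2$ outside a finite set, and*

$$|g'(s)|\le c_1\lambda H(e^sh),\qquad|g''(s)|\le c_1\lambda^2H(e^sh).$$

The proof needs two lemmata. The first computes the derivatives. Its main point is that the two terms coming from a pair of nearly parallel facets almost cancel.

**Lemma 8** *Let $n\ge16$ and assume general position. Then $G$ is $C^1$ and*

$$\sum_i|h_i\,\partial_iG(h)|\lesssim\sum_{|I|=1}q_I\,x_I^{1/2}(1-|p_I|^2)^{(n-8)/2}. \tag{6}$$

*If $|h_i|\ne1$ for all $i$, then $g$ is $C^2$ near $0$ and*

$$|g''(0)|\lesssim\sum_{|I|\le2}\alpha_Iq_I(1+x_I)^{2-|I|/2}(1-|p_I|^2)^{(n-8)/2}. \tag{7}$$

**Proof.** Given $a_i\cdot S=h_i\in(-1,1)$, we have $S=h_ia_i+\sqrt{1-h_i^2}\,\omega$, with $\omega$ uniform on the unit sphere of $a_i^\perp$. Hence $q_i=\Pr(b_{ij}\cdot\omega\le t_{ij}\text{ for all }j\ne i)$, where

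$$b_{ij}=\frac{a_j-a_i\cos\alpha_{ij}}{\sin\alpha_{ij}},\qquad t_{ij}=\frac{h_j-h_i\cos\alpha_{ij}}{\sqrt{1-h_i^2}\,\sin\alpha_{ij}}.$$

The variables $b_{ij}\cdot\omega$ have no atoms, so $q_i$ is continuous in $h$. By conditioning on $a_i\cdot S$, we find $\partial_iG=f_n(h_i)q_i$, read as zero for $|h_i|\ge1$. This is continuous because $f_n$ vanishes at $\pm1$. Thus $G$ is $C^1$ and (6) holds.

So far only pairwise linear independence has been used. The unit vectors $(b_{ij})_{j\ne i}$ are pairwise linearly independent, so the same argument applies in dimension $n-1$. It shows that $q_i$ is a $C^1$ function of $(t_{ij})_{j\ne i}$, with

$$\frac{\partial q_i}{\partial t_{ij}}=f_{n-1}(t_{ij})\,q_{ij}.$$

When $h$ is replaced by $e^sh$, the derivative of $t_{ij}$ at $s=0$ is $t_{ij}/(1-h_i^2)$. Also $(1-h_i^2)(1-t_{ij}^2)=1-|p_{ij}|^2$. Differentiating $\sum_ih_if_n(h_i)q_i$ along $e^sh$ and grouping the terms $(i,j)$ and $(j,i)$ gives

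$$g''(0)=\sum_ih_i\Big(1-\frac{(n-3)h_i^2}{1-h_i^2}\Big)f_n(h_i)q_i+\sum_{i<j}c_{n,2}(1-|p_{ij}|^2)^{(n-4)/2}q_{ij}w_{ij}=\mathrm I+\mathrm{II}.$$

Here, with $\psi(t)=t/(1-t^2)$ and $\alpha=\alpha_{ij}$,

$$w_{ij}=\psi(h_i)\frac{h_j-h_i\cos\alpha}{\sin\alpha}+\psi(h_j)\frac{h_i-h_j\cos\alpha}{\sin\alpha}.$$

*Control over I.* The $i$th term is at most a constant times $q_i(1+x_i)^{3/2}(1-h_i^2)^{(n-5)/2}$ in absolute value, as required.

*Control over II.* Define

$$\eta(\vartheta)=\frac{h_i\sin(\alpha-\vartheta)+h_j\sin\vartheta}{\sin\alpha},\qquad0\le\vartheta\le\alpha.$$

Then $\eta(0)=h_i$, $\eta(\alpha)=h_j$, $\eta''=-\eta$ and $\eta^2+(\eta')^2=|p_{ij}|^2$. Therefore

$$w_{ij}=\psi(\eta(0))\eta'(0)-\psi(\eta(\alpha))\eta'(\alpha)=\int_0^\alpha\big[\eta\,\psi(\eta)-\psi'(\eta)(\eta')^2\big]\,d\vartheta.$$

Since $\psi'(t)=(1+t^2)/(1-t^2)^2$, we get

$$|w_{ij}|\le\frac{2\alpha|p_{ij}|^2}{(1-|p_{ij}|^2)^2}.$$

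Together with $c_{n,2}\lesssim n$, this proves (7). ■

The second lemma is a spherical version of the argument of Nazarov (2003), which attaches disjoint outer regions to the faces of a polyhedron. For Gaussian measure, faces of codimension two are treated in this way by Fang et al. (2023). Gaussian estimates weighted by the exterior angle also appear in arXiv:2612.39623.

**Lemma 9** *Under the conditions of Lemma 8,*

$$\sum_{|I|\le2}\alpha_Iq_I(1+x_I)^{-|I|/2}(1-|p_I|^2)^{n/2}\lesssim1-G(h).$$

**Proof.** Let $\Theta$ be the set of unit vectors that satisfy all $m$ constraints. Let $\Lambda_I$ be the cone of combinations of $(a_i)_{i\in I}$ with positive coefficients, and put

$$\mathcal N_I=\Big\{\frac{\theta+\nu}{|\theta+\nu|}:\ \theta=p_I+\sqrt{1-|p_I|^2}\,\omega,\ \ \omega\in\Omega_I,\ \ \nu\in\Lambda_I\Big\}.$$

Take $z=(\theta+\nu)/|\theta+\nu|\in\mathcal N_I$. If $\tilde\theta\in\Theta$ and $\tilde\theta\ne\theta$, then $\theta\cdot\tilde\theta<1$ and $\nu\cdot\tilde\theta\le\nu\cdot\theta$. Hence $\theta$ is the unique point of $\Theta$ that has the largest inner product with $z$.

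So $z$ determines $\theta$, and $\theta$ determines $I$ as its set of active constraints. It follows that the sets $\mathcal N_I$ are disjoint. They are also disjoint from $\Theta$. Indeed, $z\in\Theta$ would force $z=\theta$, and comparing components in $E_I^\perp$ would then give $\nu=0$. Consequently,

$$\sum_I\Pr(S\in\mathcal N_I)\le1-G(h). \tag{8}$$

Let $k=|I|$, and split $S=S_E+S_\perp$ along $E_I$ and $E_I^\perp$. The vector $S_E/|S_\perp|$ has the Student density $c_{n,k}(1+|y|^2)^{-n/2}$ on $E_I$. It is independent of the uniform direction $S_\perp/|S_\perp|$. With $y_I=p_I/\sqrt{1-|p_I|^2}$, this gives

$$\Pr(S\in\mathcal N_I)=q_Ic_{n,k}\int_{\Lambda_I}(1+|y_I+\nu|^2)^{-n/2}\,d\nu.$$

We have

$$1+|y_I+\nu|^2\le\frac{1+2|p_I||\nu|+|\nu|^2}{1-|p_I|^2}.$$

For $|\nu|\le r:=(n|p_I|+\sqrt n)^{-1}$, the integrand is therefore at least $e^{-1}(1-|p_I|^2)^{n/2}$. This part of $\Lambda_I$ has volume at least $\alpha_Ir^k/2$, and $c_{n,k}r^k\gtrsim(1+x_I)^{-k/2}$. Substituting in (8) proves the lemma. ■

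**Proof of Lemma 7.** Assume general position. Split the sums in (6) and (7) according to whether $x_I\le24\lambda$.

If $x_I\le24\lambda$, then $|p_I|^2\le1/2$ and $(1-|p_I|^2)^{-4}\le16$. By Lemma 9, these terms contribute at most a constant times $\lambda(1-G(h))$ to (6), and a constant times $\lambda^2(1-G(h))$ to (7).

If $x_I>24\lambda$, use $(1-|p_I|^2)^{(n-8)/2}\le e^{-x_I/4}$. Each such term is then $\lesssim e^{-x_I/8}\le e^{-3\lambda}$. There are at most $m^2\le e^{2\lambda}$ of them. Hence

$$\sum_i|h_i\,\partial_iG(h)|\lesssim\lambda H(h),\qquad|g''(0)|\lesssim\lambda^2H(h),$$

the second bound holding when no $|h_i|$ equals one.

Replacing $h$ by $e^sh$ gives (ii.). Integrating the derivative of $\ln H$ along the path $(e^{\tau s_i}h_i)_{i\le m}$, $0\le\tau\le1$, gives (i.). By continuity, (i.) extends to arbitrary unit vectors. ■

### 3.2 Proof of Theorem 3

**Proof of Theorem 3.** Let $\ln(2K)\le\lambda\le c_0\sqrt n$, and take $\epsilon$ and $\kappa$ from Lemma 10. The marginal distribution functions of $X$ and $X^*$ are

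$$F(x)=\mathbb EF_n(x/R),\qquad F^*(x)=\mathbb E\Phi(\sqrt n\,x/R).$$

Averaging (10) over $R$ gives $F^*(e^{-\epsilon}x)\le F(x)\le F^*(e^\epsilon x)+\kappa$ for $x>0$. By continuity and symmetry, for every real $x$ there is a point

$$\tilde x=e^sx\quad\text{with}\quad|s|\le\epsilon,\quad|F^*(\tilde x)-F(x)|\le\kappa.$$

By continuity, it is enough to consider $B=\prod_k[u_k,v_k]$ with $0<u_k<v_k<1$. Choose $x_k,y_k$ with $F(x_k)=u_k$ and $F(y_k)=v_k$, and form $\tilde x_k,\tilde y_k$ as above. With inequalities read coordinatewise,

$$C(B)=\Pr(x\le X\le y),\qquad\big|C^*(B)-\Pr(\tilde x\le X^*\le\tilde y)\big|\le2K\kappa\lesssim\frac{e^{-\lambda}}{n}.$$

Use as directions the $m=2K$ rows of $A$ and $-A$, and put $h=(y,-x)/R$ and $\tilde h=(\tilde y,-\tilde x)/R$. The two probabilities in the last display are $\mathbb EG(h)$ and $\mathbb EG^*(\tilde h)$. Since $\lambda\epsilon=8\lambda^2/n\le1$, Lemma 7(i.) and (5) give

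$$|G(h)-G^*(\tilde h)|\le|G(h)-G(\tilde h)|+|G(\tilde h)-G^*(\tilde h)|\lesssim\frac{\lambda^2}{n}H^*(\tilde h).$$

Now take expectations, and note that $\mathbb EH^*(\tilde h)\le1-C^*(B)+2K\kappa+e^{-\lambda}$. This proves the second assertion.

The first assertion follows with $\lambda=\ln(2K)$, and is trivial if $\ln(2K)>c_0\sqrt n$. ■

The bounds (9) below are of the type given by Wallace (1959) for Student's distribution.

**Lemma 10** *Let $w(t)=\sqrt{-\ln(1-t^2)}$. For $n\ge3$ and $0<t<1$,*

$$\Phi\big(\sqrt{n-2}\,w(t)\big)\le F_n(t)\le\Phi\big(\sqrt{n-1}\,w(t)\big). \tag{9}$$

*If $1\le\lambda\le n/48$ and $\epsilon=8\lambda/n$, there is a $\kappa\lesssim e^{-2\lambda}/n$ such that, for all $t>0$,*

$$\Phi(e^{-\epsilon}\sqrt n\,t)\le F_n(t)\le\Phi(e^\epsilon\sqrt n\,t)+\kappa. \tag{10}$$

**Proof.** The density of $w(|S_1|)$ is proportional to

$$e^{-(n-1)w^2/2}\frac{w}{\sqrt{1-e^{-w^2}}}=e^{-(n-2)w^2/2}\frac{w}{\sqrt{e^{w^2}-1}}.$$

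The first fraction is increasing in $w$ and the second is decreasing. A monotone likelihood ratio implies stochastic ordering, which gives (9).

The lower bound in (10) follows from $w(t)\ge t$ and $\sqrt{1-2/n}\ge e^{-\epsilon}$, and is trivial for $t\ge1$.

For the upper bound put $x=\sqrt n\,t$, and note that $w(t)\le te^{t^2}$ when $t^2\le1/2$. If $x^2\le8\lambda$, then (9) gives $F_n(t)\le\Phi(e^\epsilon x)$. If $8\lambda<x^2\le n/2$, it gives

$$F_n(t)-\Phi(x)\le x\phi(x)(e^{t^2}-1)\lesssim\frac{x^3\phi(x)}{n}\lesssim\frac{e^{-2\lambda}}{n}.$$

If $x^2>n/2$, then $F_n(t)-\Phi(x)\le e^{-n/4}\lesssim e^{-2\lambda}/n$. ■

### 3.3 Proof of Theorems 1 and 2

The upper bounds follow from Theorem 3, so only the lower bounds remain.

**Proof of Theorem 2.** Let $n_0$ be as in Lemma 11. For $n<n_0$, the example of Section 1.2 gives a lower bound that is a positive absolute constant.

For $n\ge n_0$, put $k=\min\{\lfloor K/2\rfloor,\lfloor e^{\sqrt n/4}\rfloor\}$. Take $R=1$, and let the rows of $A$ include the $2k$ vectors of Lemma 11(i.). The two events in that lemma correspond to centred rectangles. By (4), every $C'\in\mathcal G_K$ satisfies

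$$d_\Box(C,C')\gtrsim\frac{\ln^2(2k)}{n}\gtrsim\min\Big\{1,\frac{(\ln K)^2}{n}\Big\}.\qquad■$$

**Proof of Theorem 1.** Let $n=K$, and let $C$ be the copula of $S$. For bounded $K$ the lower bound follows from Section 1.2 and $d_\infty\ge2^{-K}d_\Box$. So let $K$ be large, and put $M=2\lfloor K/2\rfloor$.

Let $C'$ be the copula of $Z/\sqrt V$, with $Z\sim N(0,\Gamma)$. We may assume that $d_\infty(C,C')\le M^{-3/4}/(2\pi)$, since otherwise there is nothing to prove. At $(1/2,1/2)$, the $(i,j)$ marginal of $C$ equals $1/4$, while that of $C'$ equals $1/4+\arcsin(\Gamma_{ij})/(2\pi)$. Hence $|\Gamma_{ij}|\le M^{-3/4}$ for $i\ne j$.

Take $h$ from Lemma 11 with $k=M/2$, and put $u=F_K(h)$. Let $\mathbf u$ have its first $M$ entries equal to $u$ and any remaining entry equal to one. By Lemma 11(ii.),

$$u^M-C(\mathbf u)\gtrsim\frac{(\ln K)^2}{K}.$$

Let $x$ solve $\mathbb E\Phi(\sqrt V\,x)=u$. By Lemma 12, applied conditionally on $V$, and by Jensen's inequality,

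$$C'(\mathbf u)\ge\mathbb E\big[\Phi(\sqrt V\,x)^M\big]-O\Big(\frac{\ln K}{K}\Big)\ge u^M-O\Big(\frac{\ln K}{K}\Big).$$

The last two displays give the lower bound for large $K$.

Finally, let $R_j$ be uniform on $[1,1+1/j]$. The copula of $R_jS$ has a density, and converges weakly to $C$ as $j\to\infty$. Copulae are equicontinuous, so for fixed $K$ the convergence also holds in $d_\infty$ and $d_\Box$. This proves the last assertion. ■

#### 3.3.1 Statement and Proof of Lemma 11

The squared lengths of the two halves of a unit vector add up to one. The next lemma amplifies this weak negative dependence by using events that are very sensitive to length. The use of random facets in (i.) follows Nazarov (2003). The product inequality in the proof of (ii.) is a spherical form of the subindependence of coordinate slabs (Ball and Perissinaki, 1998).

**Lemma 11** *Write $\mathbb R^n=\mathbb R^{n_1}\oplus\mathbb R^{n_2}$ with $n_1=\lfloor n/2\rfloor$. There is an absolute $n_0$ such that, for $n\ge n_0$ and every integer $1\le k\le e^{\sqrt n/4}$, some $h\in(0,1)$ has the following properties.*

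*(i.) There are unit vectors $b_{j1},\dots,b_{jk}\in\mathbb R^{n_j}$, $j=1,2$, such that the events $B_j=\{\max_i|b_{ji}\cdot S|\le h\}$ satisfy*

$$\Pr(B_1)\Pr(B_2)-\Pr(B_1\cap B_2)\gtrsim\frac{\ln^2(2k)}{n}. \tag{11}$$

*(ii.) If $2k\le n$, then*

$$\Pr(S_1\le h)^{2k}-\Pr\Big(\max_{i\le2k}S_i\le h\Big)\gtrsim\frac{\ln^2(2k)}{n},$$

*and the same holds with every $S_i$ replaced by $|S_i|$.*

**Proof.** Write $S=(\sqrt{\beta_1}\,S^{(1)},\sqrt{\beta_2}\,S^{(2)})$, where $\beta_1+\beta_2=1$. Here $S^{(j)}$ is uniform on the unit sphere of $\mathbb R^{n_j}$, $\beta_1$ is Beta$(n_1/2,n_2/2)$, and $S^{(1)},S^{(2)},\beta_1$ are independent. Let $J=[\frac12-n^{-1/2},\frac12+n^{-1/2}]$.

*Choice of $h$.* Suppose that $1\le x\le n^{1/4}$, $\beta\in J$, and $\ell$ is an integer with $|\ell-n/2|\le2$. Put $y=x/\sqrt{n\beta}$. For $r=1,2,3$ and large $n$,

$$(\ell-r)\,w(y)^2=x^2\big(1+O(n^{-1/2})\big)=x^2+O(1).$$

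By (9), Mills' ratio and the identity $f_\ell(y)=c_{\ell,1}e^{-(\ell-3)w(y)^2/2}$,

$$1-F_\ell(y)\asymp\bar\Phi(x),\qquad yf_\ell(y)\asymp x^2\bar\Phi(x).$$

Define $x$ by $k\bar\Phi(x)=c_2$, where $c_2\le\bar\Phi(1)$ is a small absolute constant, and set $h=x/\sqrt n$. Then $x^2\asymp\ln(2k)$, and $1\le x^2\le2\ln(k/c_2)\le\sqrt n$ for large $n$. If $c_2$ is small enough, then for all $\beta$ and $\ell$ as above,

$$k\big(1-F_\ell(y)\big)\le\frac14,\qquad k\,yf_\ell(y)\gtrsim\ln(2k). \tag{12}$$

*Negative correlation.* We treat three choices of a variable $T_j$ together:

- the maximum of the first $k$ coordinates of $S^{(j)}$, when $2k\le n$;
- the maximum of their absolute values, when $2k\le n$;
- $\max_{i\le k}|b_{ji}\cdot S^{(j)}|$, where the $b_{ji}$ are uniform unit vectors of $\mathbb R^{n_j}$, independent of each other and of $S$.

Let $\Psi_j$ be the distribution function of $T_j$. In each case,

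$$\Psi_j'(y)\ge\tfrac12kf_{n_j}(y)\qquad\text{for }y=h/\sqrt\beta,\ \beta\in J. \tag{13}$$

In the third case this follows from $\Psi_j=(2F_{n_j}-1)^k$ and (12). In the first two cases, condition on one of the $k$ coordinates being equal to $y$. By the union bound and (12), the other $k-1$ coordinates are then all at most $y$ in absolute value with probability at least $1-2k(1-F_{n_j-1}(y))\ge1/2$. This gives (13).

Put $B_j=\{\sqrt{\beta_j}\,T_j\le h\}$ and $\gamma_j(\beta)=\Psi_j(h/\sqrt\beta)$. Given $\beta_1$, the events $B_1$ and $B_2$ are independent, with probabilities $\gamma_1(\beta_1)$ and $\gamma_2(1-\beta_1)$. Each $\gamma_j$ is nonincreasing, and $-\gamma_j'\gtrsim\ln(2k)$ on $J$ by (12) and (13).

Let $\tilde\beta_1$ be an independent copy of $\beta_1$. The left hand side of (11) equals

$$\tfrac12\,\mathbb E\Big[\big|\gamma_1(\beta_1)-\gamma_1(\tilde\beta_1)\big|\,\big|\gamma_2(1-\beta_1)-\gamma_2(1-\tilde\beta_1)\big|\Big]\gtrsim\ln^2(2k)\;\mathbb E\big[(\beta_1-\tilde\beta_1)^2;\ \beta_1,\tilde\beta_1\in J\big].$$

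The last expectation is $\gtrsim1/n$ for large $n$, because $\sqrt n(\beta_1-1/2)$ converges in law to $N(0,1/2)$. Thus (11) holds in all three cases.

*Proof of (i.).* In the third case the two families of directions are independent. Hence the left hand side of (11) is the average, over the directions, of the same expression computed with the directions held fixed. Some fixed choice therefore satisfies (11).

*Proof of (ii.).* Let $\zeta\ge0$ be bounded and nonincreasing. Given $S_1$, the other coordinates of $S$ are $\sqrt{1-S_1^2}$ times a uniform unit vector. So $\mathbb E[\prod_{i=2}^k\zeta(|S_i|)\mid S_1]$ is nondecreasing in $|S_1|$. Chebyshev's association inequality and induction give

$$\mathbb E\prod_{i\le k}\zeta(|S_i|)\le\big(\mathbb E\zeta(|S_1|)\big)^k.$$

With $\zeta(t)=1\{t\le h\}$, this gives $\Pr(B_j)\le\Pr(|S_1|\le h)^k$ in the second case. The signs of the coordinates are independent fair signs, independent of the absolute values. So $\zeta(t)=1-\frac121\{t>h\}$ gives $\Pr(B_j)\le\Pr(S_1\le h)^k$ in the first case. Substitute these bounds in (11) and use exchangeability of the coordinates. ■

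#### 3.3.2 Statement and Proof of Lemma 12

Inequality (3) does not extend to orthants, because correlations can be negative. The next lemma shows that the possible loss is smaller than the gap in Lemma 11 by a logarithmic factor.

**Lemma 12** *Let $M\ge2$, and let $Z\sim N(0,\Gamma)$, where $\Gamma$ is an $M\times M$ correlation matrix with $|\Gamma_{ij}|\le\delta:=M^{-3/4}$ for $i\ne j$. Then, for all real $t$,*

$$\Phi(t)^M-\Pr\Big(\max_iZ_i\le t\Big)\lesssim\frac{\ln M}{M}.$$

**Proof.** We may take $M$ large. If $M\bar\Phi(t)>\ln M$, then $\Phi(t)^M\le1/M$. If $M\bar\Phi(t)<1/M$, the probability is at least $1-1/M$. In the remaining range,

$$t\asymp\sqrt{\ln M},\qquad M\phi(t)\lesssim(\ln M)^{3/2}.$$

Let $Q(s)$ be the probability of $\{\max_iZ_i\le t\}$ when the correlation matrix is $I+s(\Gamma-I)$. The function $Q$ is continuous on $[0,1]$, and $Q(0)=\Phi(t)^M$. For $0\le s<1$, the identity of Plackett (1954) states that

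$$Q'(s)=\sum_{i<j}\Gamma_{ij}\,\phi_2(t,t;s\Gamma_{ij})\,r_{ij}(s).$$

Here $\phi_2(\cdot,\cdot\,;\rho)$ is the standard bivariate normal density with correlation $\rho$, and $r_{ij}(s)$ is the probability that all other coordinates are at most $t$, given $Z_i=Z_j=t$. The same identity holds with unequal thresholds. Since $\delta t^2\to0$,

$$\phi_2(t,t;s\Gamma_{ij})=\phi(t)^2\big(1+O(\delta t^2)\big).$$

Given $Z_i=Z_j=t$, the other coordinates have means $O(\delta t)$, variances $1+O(\delta^2)$ and correlations $O(\delta)$. After standardization their thresholds are $t_l=t(1+O(\delta))$. Apply Plackett's identity to this conditional law, and bound the conditional probabilities in it by one. This gives

$$r_{ij}(s)=\prod_{l\ne i,j}\Phi(t_l)+O\big(M^2\delta\phi(t)^2\big)=\Phi(t)^{M-2}+O\big(\delta\ln^3M\big).$$

Hence, uniformly in $s$,

$$Q'(s)=\phi(t)^2\Phi(t)^{M-2}\sum_{i<j}\Gamma_{ij}+O\big(\delta^2\ln^6M\big).$$

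The error term is $O(1/M)$. Since $\Gamma$ is positive semidefinite, $\sum_{i<j}\Gamma_{ij}\ge-M/2$. Finally,

$$M\phi(t)^2\Phi(t)^{M-2}\lesssim\frac{t^2}{M}\big(M\bar\Phi(t)\big)^2e^{-(M-2)\bar\Phi(t)}\lesssim\frac{\ln M}{M}.$$

Integrating $Q'$ over $[0,1]$ proves the lemma. ■

### 3.4 Proof of Remaining Results

**Proof of the lower bound in Theorem 4.** Use the construction in the proof of Theorem 2 with $K=\lfloor m/2\rfloor$. It gives polyhedra $P_1,P_2$ such that $P_1$, $P_2$ and $P_1\cap P_2$ belong to $\mathcal P_{n,m}$, and

$$\Pr(\sqrt nS\in P_1)\Pr(\sqrt nS\in P_2)-\Pr(\sqrt nS\in P_1\cap P_2)\gtrsim\min\Big\{1,\frac{(\ln m)^2}{n}\Big\}.$$

The two polyhedra depend on orthogonal subspaces, so the same expression vanishes when $\sqrt nS$ is replaced by $N$. For one of the three sets, the spherical and Gaussian probabilities therefore differ by at least a third of the left hand side. ■

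**Proof of Corollary 5.** Let $C$ be the copula of $S$, with $n=K$. There is a centred rectangle $B$ with

$$\operatorname{vol}(B)-C(B)\gtrsim\frac{(\ln K)^2}{K}.$$

For large $K$ this is Lemma 11(ii.) with absolute values and $k=\lfloor K/2\rfloor$. For bounded $K$ it follows from Section 1.2.

The inequality $C'(B)\ge\operatorname{vol}(B)$ in (3) is preserved by integration with respect to $\Pi$. This gives the second assertion for $C$. The first assertion for $C$ was shown in the proof of Theorem 1. To obtain a density, take $C_0$ to be the copula of $R_jS$ from that proof, with $j$ large, and halve the constant. ■
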